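# Guaranteed optimal control of discretized 1D reaction-diffusion equations: horizon-independent error bounds beyond the contractive case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that large diffusion is not needed to solve finite horizon control problems for a scalar 1D reaction-diffusion equation, on a fixed spatial mesh, with an error independent of the horizon. We assume that the convex hull of the boundary modes is a rectangle or a segment parallel to the axes, and that the equilibria of its vertex modes are hyperbolic. For the bistable cubic, the second condition excludes only finitely many diffusion coefficients. Explicit Euler integration and dynamic programming give a feedback and an interval containing both its cost and the optimal cost. For every initial state outside a closed null set, this interval has length at most $C(\varepsilon/\tau+\tau)$, where $\varepsilon$ is the radius of the state cells and $\tau$ is the switching period. The constant $C$ is not explicit. It depends on the system, the mesh and the initial state, but not on the horizon or the target. We also give partial results for other sets of modes.

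## 1 Introduction

### 1.1 Guaranteed optimal control

Consider a system whose input is chosen in a finite set $U$ of modes every $\tau$ units of time. The aim is to bring the state as close as possible to a target at time $T=k\tau$. A standard method divides the state space into cells of radius $\varepsilon$ and applies dynamic programming (DP) to the resulting graph. Gronwall's lemma gives an error bound that is exponential in $T$. Recent estimates for related semi-Lagrangian schemes [1, 5] improve the dependence on the step sizes for a fixed horizon. Abstractions with min-max recursions [8, 18] give guaranteed controllers and convergence under refinement.

Le Coënt and Fribourg [12, Theorem 2] treat spatially discretized reaction-diffusion equations. They obtain the bound $(2k+1)\varepsilon$ when the diffusion coefficient is so large that the one-sided Lipschitz (OSL) constant $\lambda$ is negative. Under that hypothesis, the approximate bisimulations of Girard, Pola and Tabuada [7] already give a bound of order $\varepsilon/(1-e^{\lambda\tau})$, independent of $k$; see also [23].

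The question studied here is whether such a bound survives when $\lambda\ge0$. Solutions with the same input may then separate exponentially, or converge to different equilibria.

### 1.2 Shadowing and feedback

Two kinds of arguments can replace contraction.

The first is *shadowing*: an approximate trajectory stays close to some exact one. This is classical for uncontrolled Morse–Smale systems [17], and for discretized parabolic equations near a hyperbolic equilibrium [11]. For control systems it has been used under an assumption of uniform hyperbolicity [10]. That assumption is not available here, since a control can hold the state at a degenerate equilibrium. These results also allow the initial state to move.

The second is to correct errors by *feedback*, using stabilizability [22] or controllability [13]. Corrections require some room in the input set, and an optimal control may leave none. We show that this room can be created at a cost independent of the horizon.

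### 1.3 Reaction-diffusion equations

For uncontrolled scalar equations in one space dimension, stable and unstable manifolds of hyperbolic equilibria are automatically transverse. Henry [9] and Angenent [2] proved this by counting sign changes, and Fusco and Oliva [6] proved the version for tridiagonal systems. Our main new step is an analogue for trajectories with switching, constrained boundary controls (Proposition 3). It gives a shadowing theorem that keeps the initial state and respects the control constraints (Theorem 1).

We deduce a bound $C(\varepsilon/\tau+\tau)$, independent of $k$, for all initial states outside a closed null set (Theorem 2 and Corollary 1). Besides the contractive case, it holds in two situations:

- for any diffusion coefficient, if the convex hull of $U$ is a rectangle or a segment parallel to the axes, with hyperbolic vertex modes;
- if the flow contracts areas, and $U$ has distinct least and greatest modes, both hyperbolic.

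The second situation includes the example of [12] for an enlarged range of diffusion coefficients. The procedure is a min-max variant of that of [12], with the same order of complexity on a fixed mesh. It returns a feedback instead of an open-loop pattern. For fixed $\tau$ and $U$ the bound does not tend to zero with $\varepsilon$, and Example 2 shows that the error of the procedure need not do so uniformly in $k$.

Sections 2.1–2.3 describe the system and the procedure. Section 2.4 proves the transversality property, and Section 2.5 the error bound. Section 2.6 treats arbitrary non-collinear modes, on average over their amplitude. Section 3 concludes.

## 2 Optimal Reachability Control beyond the Contractive Case

We consider
$$\partial_t\mathbf y=\sigma\,\partial_x^2\mathbf y+f(\mathbf y)\quad\text{on }[0,L],\qquad \mathbf y(t,0)=u_0(t),\quad \mathbf y(t,L)=u_L(t),$$
where $\sigma>0$, $f\in C^2([0,1])$ and $f(0)\ge0\ge f(1)$. The control $u=(u_0,u_L)$ is constant on each interval $[j\tau,(j+1)\tau)$. It takes its values in a set $U\subset[0,1]^2$ of $m$ modes. We write $K=\operatorname{conv}U$ and $V=\operatorname{span}(K-K)$.

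### 2.1 Domain discretization

Take $M$ interior nodes, and put $h=L/(M+1)$ and $c=\sigma/h^2$. Centered differences give
$$\dot y=F(y)+Bu,\qquad F(y)=\sigma\mathcal L_hy+f(y),\qquad Bu=c\,(u_0,0,\dots,0,u_L)^\top.\tag{1}$$
Here $\mathcal L_h=h^{-2}\operatorname{tridiag}(1,-2,1)$, and $f$ acts on each entry of $y=(y^1,\dots,y^M)$. If $M=1$, then $Bu=c(u_0+u_L)$. The cube $S=[0,1]^M$ is invariant under all controls with values in $[0,1]^2$. Norms on vectors are Euclidean.

We extend $f$ to a compactly supported $C^2$ function on $\mathbb R$, and let $L_F$ be a Lipschitz constant of $F$. The Jacobian $A(y)=DF(y)$ is symmetric and tridiagonal, with off-diagonal entries $c>0$. Let $0<\mu_1<\mu_2<\cdots$ be the eigenvalues of $-\mathcal L_h$, and let $\lambda_f=\max_{[0,1]}f'$. The OSL constant of (1) on $S$ is
$$\lambda=\lambda_f-\sigma\mu_1.$$

**Definition 1.** A mode $u$ is *hyperbolic* if $A(y)$ is invertible at every zero $y\in S$ of $F+Bu$. The *index* of such an equilibrium is the number of positive eigenvalues of $A(y)$.

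**Proposition 1.** *Let $f$ be a polynomial on $[0,1]$, of degree $d\ge2$, with simple complex roots. For fixed $M$ and $L$, each mode is hyperbolic for all but finitely many $\sigma>0$.*

*Proof.* Put $y^0=u_0$, $y^1=X$ and $y^{j+1}=2y^j-y^{j-1}-f(y^j)/c$. Then $P_c(X)=y^{M+1}-u_L$ is a polynomial in $X$ and $1/c$, of degree $d^M$ in $X$ for every $c\ne0$. Its roots correspond bijectively to the complex equilibria. Differentiating the recursion in $X$ shows that the Jacobian is singular exactly at the multiple roots.

At $c=0$, the equations $c(y^{j-1}-2y^j+y^{j+1})+f(y^j)=0$, with boundary values $u_0,u_L$, have $d^M$ nondegenerate complex solutions. These persist for small $c$. So the discriminant of $P_c$ is a nonzero polynomial in $1/c$. ∎

We say that **(H′)** holds if at least one of the following conditions is satisfied.

- **(a)** $\lambda<0$.
- **(b)** $K$ is a product of two intervals, not both reduced to a point, and its vertices are hyperbolic modes.
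- **(c)** $M\ge2$ and $\sigma(\mu_1+\mu_2)>2\lambda_f$. Moreover, $K$ has a least element $u^-$ and a greatest element $u^+\ne u^-$ for the componentwise order, and both are hyperbolic.

Condition (a) is the diffusion hypothesis of [12]. Condition (b) puts no lower bound on $\sigma$.

### 2.2 Explicit Euler time integration

Partition $S$ into $N$ equal cubes of half-diagonal $\varepsilon$. Let $\mathcal X$ be the set of their centers. The *representative* of a point is the center of its cell.

For a pattern $\pi$, that is, a finite sequence of modes, let $Y^\pi_{t,y}$ be the solution of (1) starting at $y$. Let $\tilde Y^\pi_{t,y}$ be its explicit Euler approximation. As in [12], we allow *extended modes* $\pi\in U^\ell$; the basic case is $\ell=1$. We choose an Euler step $\Delta t$ dividing $\tau$ such that
$$L_F\Delta t\le1,\qquad \tfrac12\Delta t\,(e^{L_F\ell\tau}-1)\max_{S\times[0,1]^2}\|F(y)+Bu\|\le\varepsilon .$$
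By the first condition, an Euler step preserves the componentwise order. Comparing with the images of $(0,\dots,0)$ and $(1,\dots,1)$ shows that it preserves $S$. By the second condition and the classical Euler estimate,
$$\|\tilde Y^\pi_{\ell\tau,y}-Y^\pi_{\ell\tau,y}\|\le\varepsilon\qquad(y\in S,\ \pi\in U^\ell).\tag{2}$$

### 2.3 Finite horizon control problems

Let $y_f\in S$ be a target, let $k$ be a multiple of $\ell$, and put $T=k\tau$. The value to be computed is
$$\mathbf v_k(y)=\min_{\pi\in U^k}\|Y^\pi_{T,y}-y_f\|.$$
We use the optimistic and pessimistic recursions of set-oriented and symbolic control (cf. [8, 18]).

**Definition 2.** For $z\in\mathcal X$ and $\pi\in U^\ell$, let
$$\mathrm{Next}^\pi(z)=\{z'\in\mathcal X:\ \|z'-\tilde Y^\pi_{\ell\tau,z}\|\le(3+e^{\lambda\ell\tau})\varepsilon\}.$$
A *path* is a sequence with $z_{j+1}\in\mathrm{Next}^{\pi_j}(z_j)$. Put $\underline{\mathbf v}_0(z)=\overline{\mathbf v}_0(z)=\|z-y_f\|$ and
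$$\underline{\mathbf v}_{k+\ell}(z)=\min_{\pi\in U^\ell}\ \min_{z'\in\mathrm{Next}^\pi(z)}\underline{\mathbf v}_k(z'),\qquad
\overline{\mathbf v}_{k+\ell}(z)=\min_{\pi\in U^\ell}\ \max_{z'\in\mathrm{Next}^\pi(z)}\overline{\mathbf v}_k(z').$$
At each multiple of $\ell\tau$, the *DP feedback* reads the representative of the state and applies a minimizer in the second recursion, for the remaining horizon. For an initial state with representative $z$, the *error* is
$$E_\varepsilon(T)=\overline{\mathbf v}_k(z)-\underline{\mathbf v}_k(z)+2\varepsilon.$$

An *$\varepsilon$-chain* is a sequence $x_j\in S$ with $\|x_{j+1}-Y^{\pi_j}_{\ell\tau,x_j}\|\le\varepsilon$. By (2), both exact and Euler trajectories give $\varepsilon$-chains.

**Proposition 2.** *Consider an $\varepsilon$-chain of duration $T$ starting in the cell of $z$. Its final distance to $y_f$ is at least $\underline{\mathbf v}_k(z)-\varepsilon$. If its modes are chosen by the DP feedback, this distance is at most $\overline{\mathbf v}_k(z)+\varepsilon$.*

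*Proof.* Let $z_j$ represent $x_j$. The exact images of $x_j$ and $z_j$ are at most $e^{\lambda\ell\tau}\varepsilon$ apart. The triangle inequality and (2) give $z_{j+1}\in\mathrm{Next}^{\pi_j}(z_j)$. Both claims follow by induction from the recursions. ∎

Thus, for $y$ in the cell of $z$, one computed interval of length $E_\varepsilon(T)$ contains:

- the optimal value $\mathbf v_k(y)$;
- the cost of the DP feedback on the exact system started at $y$;
- its cost on the Euler scheme started at $z$;
- the grid value $\mathbf v_k^\varepsilon(z)$ of [12], whose recursion uses one particular element of each $\mathrm{Next}^\pi(z)$.

This does not require (H′). It remains to show that the interval is short.

**Remark 1.** For fixed $M$ and bounded $\ell\tau$, the sets $\mathrm{Next}^\pi(z)$ have bounded size. Once the Euler images are tabulated, the recursions take $O(m^\ell(k/\ell)N)$ operations. For $\ell=1$ this is the complexity $O(mkN)$ of [12].

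### 2.4 Bounded extremals

The analysis uses controls with values in $K$, and includes the limiting case $\tau=0$.

**Definition 3.** For $\tau>0$, a function is *$\tau$-sampled* if it is constant on each $[j\tau,(j+1)\tau)$. Every measurable function is $0$-sampled.

A *$\tau$-sampled $\delta$-trajectory* is a pair $(x,u)$, where $u$ is a $\tau$-sampled control with values in $K$, $x$ is absolutely continuous, and
$$\operatorname{dist}(x(t),S)\le\delta,\qquad \|\dot x-F(x)-Bu\|\le\delta\quad\text{a.e.}$$
If $\delta=0$, we call it a *trajectory*.

Along such a pair, let $\Phi(t',t)$ be the transition matrix of $\dot q=A(x(t))q$. A *costate* is a solution of $\dot p=-A(x(t))p$; equivalently, $p(t)=\Phi(t',t)^\top p(t')$.

For a function $p$, let $\bar p(t)$ be its mean on the sampling interval containing $t$, with $\bar p=p$ if $\tau=0$. Put
$$g(t)=\max_{v\in K}\langle\bar p(t),B(v-u(t))\rangle,\qquad
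g_V(t)=\max_{v\in V,\ \|v\|\le1}\langle\bar p(t),Bv\rangle .$$
Both functions are nonnegative.

**Definition 4.** A *bounded extremal* on $[0,\infty)$ or $\mathbb R$ is a trajectory together with a nonzero bounded costate for which $g=0$ a.e. Let $\Sigma\subset S\times[0,\infty)$ be the set of pairs $(y,\tau)$ such that some $\tau$-sampled bounded extremal on $[0,\infty)$ starts at $y$. Write $\Sigma_\tau=\{y:(y,\tau)\in\Sigma\}$.

For connecting orbits without control, transversality amounts to the absence of bounded costates (cf. [16]). Definition 4 adds Pontryagin's maximum condition to this criterion.

**Lemma 1.** *Let $I=[0,\infty)$ or $\mathbb R$. Let $(x_n,u_n)$ be $\tau_n$-sampled $\delta_n$-trajectories whose domains eventually contain each compact subset of $I$, with $\tau_n$ bounded and $\delta_n\to0$. Let $t_n\in I$ be bounded. Let $p_n$ be measurable functions such that $\|p_n(t_n)\|$ stays in a compact subset of $(0,\infty)$ and*
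$$p_n(t)-\Phi_n(t_n,t)^\top p_n(t_n)\to0\quad\text{locally uniformly on }I.$$
*Then, along a subsequence, $\tau_n\to\tau$, $u_n\to u$ weak-$*$, and $(x_n,p_n)\to(y,p)$ locally uniformly. The pair $(y,u)$ is a $\tau$-sampled trajectory, and $p$ is a nonzero costate. The integrals of $g$ and $g_V$ over compact intervals pass to the limit.*

*Proof.* The $x_n$ are uniformly bounded and uniformly Lipschitz, and $K$ is compact and convex. Extract limits and pass to the limit in the integral form of (1), which is affine in $u$. If $\tau>0$, the sampling points converge, so $u$ is $\tau$-sampled.

The transition matrices converge locally uniformly, and hence so does a subsequence of the $p_n$. Since $p$ is continuous, $\bar p_n\to\bar p$ in $L^1_{\rm loc}$, whether $\tau>0$ or $\tau=0$. This and the weak-$*$ convergence of $u_n$ give the last claim. ∎

To *recenter at $t_n$* will mean to translate time by $\tau_n\lfloor t_n/\tau_n\rfloor$, or by $t_n$ if $\tau_n=0$. This preserves sampling.

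For a nonzero vector $x$, let $s^-(x)$ be the number of its sign changes after deleting zeros. Let $s^+(x)$ be the largest number obtainable by assigning signs to the zeros. Put $s^-(0)=-1$. We use the following classical facts; the first is due to Schwarz [21], and all three are presented in [14].

- **(F1)** For a linear system with a continuous tridiagonal matrix having positive sub- and superdiagonal entries, all minors of $\Phi(t',t)$ are positive when $t'>t$.
- **(F2)** If all minors of $G$ are nonnegative, then $s^-(Gx)\le s^-(x)$. If all are positive and $x\ne0$, then $s^+(Gx)\le s^-(x)$.
- **(F3)** A symmetric tridiagonal matrix with positive sub- and superdiagonal entries has simple eigenvalues $\nu_1>\dots>\nu_M$. Its eigenvectors satisfy $s^-(\phi_j)=s^+(\phi_j)=j-1$.

Let $p$ be a nonzero costate. For $t<t'$, let $n(t,t')$ be the number of zeros of $p^1$ in $(t,t')$ plus the number of zeros of $p^M$ there. Each vanishing end entry of a vector contributes at least one to $s^+-s^-$. Applying (F1) and (F2) between zeros gives
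$$s^+(p(t))+n(t,t')\le s^-(p(t')).\tag{3}$$
In particular, $p^1$ and $p^M$ have finitely many zeros.

**Lemma 2.** *Let $p$ be a nonzero costate along a trajectory, defined and bounded on $[t_0,\infty)$. This is impossible under (a). Under (c), all entries of $p$ have one common strict sign. If (H′) holds or $V=\mathbb R^2$, then $g_V(t)>0$ for all large $t$.*

*Proof.* Under (a), $\|p(t)\|\le e^{\lambda(t'-t)}\|p(t')\|\to0$ as $t'\to\infty$, a contradiction.

Under (c), let $\varsigma_1\ge\varsigma_2$ be the two largest singular values of $\Phi(t',t)$. Areas grow at a rate at most the sum of the two largest eigenvalues of the symmetric matrix $A$ (see [15]). Therefore
$$\varsigma_2^2\le\varsigma_1\varsigma_2\le e^{(2\lambda_f-\sigma(\mu_1+\mu_2))(t'-t)}\to0 .$$
By Perron's theorem, the leading eigenvector of $\Phi^\top\Phi$ is positive. The vector $p(t)=\Phi(t',t)^\top p(t')$ lies within $\varsigma_2\|p(t')\|$ of the line it spans. Letting $t'\to\infty$ gives $p(t)\ge0$ or $p(t)\le0$, for every $t$. By (F1), the sign is strict and independent of $t$. Hence $\langle\bar p,B(u^+-u^-)\rangle\ne0$.

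Under (b), or if $V=\mathbb R^2$, the space $V$ contains $(1,0)$ or $(0,1)$. By (3), each of $p^1$ and $p^M$ eventually has a constant strict sign. ∎

**Proposition 3.** *Assume (H′).*

1. *For every $\tau\ge0$, there is no $\tau$-sampled bounded extremal on $\mathbb R$.*
2. *The set $\Sigma$ is closed, and each $\Sigma_\tau$ has Lebesgue measure zero. Under (a), $\Sigma$ is empty.*

*Proof.* Case (a) follows from Lemma 2. Assume (b) or (c), and let $(y,u,p)$ be a bounded extremal on $I=[0,\infty)$ or $\mathbb R$. Let $n_0$ and $n_L$ be the numbers of zeros of $p^1$ and $p^M$ in the interior of $I$, and put $n=n_0+n_L$.

*Step 1: the control.* Under (c), Lemma 2 gives $n=0$, and $u$ is constantly $u^+$ or constantly $u^-$.

Under (b), $u_0$ takes its largest allowed value where $\bar p^1>0$, and its smallest where $\bar p^1<0$. The same holds for $u_L$ and $\bar p^M$. So, after a change on a null set, $u$ is a step function with finitely many jumps. Near each infinite end of $I$ it equals a vertex of $K$.

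Call a maximal sequence of consecutive jumps of the same sign a *run*. We claim that $u_0$ has at most $n_0$ runs. If $\tau=0$, every jump occurs at a zero of $p^1$, so this is clear.

If $\tau>0$, an upward jump at $j\tau$ forces $\bar p^1\le0$ on the preceding sampling interval and $\bar p^1\ge0$ on the following one. Since its zeros are finite in number, $p^1$ crosses zero upwards in $((j-1)\tau,(j+1)\tau)$. Jumps in different upward runs are at least $2\tau$ apart, so they give different upward crossings. Downward runs likewise give different downward crossings. This proves the claim. In the same way, $u_L$ has at most $n_L$ runs.

*Step 2: the ends.* For a constant mode, (1) is a gradient system. So, as $t\to+\infty$, $y(t)$ tends to a hyperbolic equilibrium $y_+\in S$, and the convergence is exponential. Let $i_+$ be its index. If $I=\mathbb R$, define $y_-$ and $i_-$ in the same way.

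We use Levinson's theorem [3, Ch. 3, Thm. 8.1]: an integrable perturbation of a constant matrix with distinct real eigenvalues $\nu_j$ and eigenvectors $\phi_j$ has a basis of solutions $e^{\nu_jt}(\phi_j+o(1))$. By (F3), $s^-$ and $s^+$ both equal $j-1$ near $\pm\phi_j$. Let $q$ be a nonzero solution of $\dot q=A(y)q$ that is bounded at the end considered. The dominant terms of $p$ and $q$ must decay there, so
$$\begin{array}{lll}
s^\pm(p)\le i_+-1,& s^\pm(q)\ge i_+&\text{near }+\infty,\\
s^\pm(p)\ge i_-,& s^\pm(q)\le i_--1&\text{near }-\infty.
\end{array}\tag{4}$$
With (3), this gives
$$n\le i_+-1,\qquad\text{and}\qquad i_-+n\le i_+-1\ \text{ if }I=\mathbb R.\tag{5}$$

*Step 3: proof of 1.* Suppose $I=\mathbb R$. The velocity $q=\dot y$ is bounded and solves $\dot q=A(y)q$ between jumps of $u$. At a jump $\Delta u$, it jumps by $B\Delta u$.

Define a step function $\alpha$ which is $0$ near $-\infty$ and which, shortly before each run of $u_0$, takes the sign $\pm1$ of that run. It changes at most $n_0$ times, and at each jump of $u_0$ it has the sign of that jump. Define $\beta$ in the same way from $u_L$. Consider
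$$Z(t)=s^-\big(\alpha(t),q^1(t),\dots,q^M(t),\beta(t)\big).$$
The extended vector evolves in three ways.

- Between jumps, it is multiplied by $\operatorname{diag}(1,\Phi,1)$. All minors of this matrix are nonnegative, so $Z$ does not increase.
- At a jump of $u$, nonnegative multiples of $\alpha$ and $\beta$ are added to their neighbours. These operations are given by nonnegative bidiagonal matrices, so again $Z$ does not increase.
- A change of $\alpha$ or $\beta$ increases $Z$ by at most one.

Near $-\infty$ we have $Z\le i_--1$, by (4) or because $q=0$. Hence, by (5),
$$Z(t)\le i_--1+n\le i_+-2\qquad\text{for all }t.\tag{6}$$

If $q\ne0$ for large $t$, then (4) gives $Z\ge i_+$, contradicting (6). So $q=0$ for large $t$. If $u$ has no jump, then $y$ is constant and $i_-=i_+$, contradicting (5).

In the remaining case $n\ge1$, so $M\ge i_+\ge2$. At the last jump time $t_*$ we have $q(t_*-)=-B\Delta u\ne0$. Only the end entries of this vector can be nonzero, so $s^+(q(t_*-))\ge M-2$. By (F2), $s^-(q(t))\ge M-2$ just before $t_*$. At those times, also $\alpha q^1<0$ or $\beta q^M<0$. Thus $Z(t)\ge M-1\ge i_+-1$, which again contradicts (6).

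*Step 4: $\Sigma$ is closed.* Take a convergent sequence in $\Sigma$. Normalize the corresponding costates by $\sup\|p_j\|=1$, and choose $t_j$ with $\|p_j(t_j)\|\ge1/2$. If a subsequence of $t_j$ tended to infinity, recentering and Lemma 1 would give a bounded extremal on $\mathbb R$. So $t_j$ is bounded, and Lemma 1 shows that the limit belongs to $\Sigma$.

*Step 5: $\Sigma_\tau$ is null.* Fix $\tau$ and let $I=[0,\infty)$. By Step 1, $u$ is determined by a label from a countable set and at most $n$ real parameters. If $\tau=0$, the parameters are the jump times. If $\tau>0$, they are the values of $u_0$, respectively $u_L$, on the sampling intervals whose interior contains a zero of $p^1$, respectively $p^M$.

At some integer time $t_1$, the point $y(t_1)$ lies on the local stable manifold of $y_+$, which is $C^1$ and has dimension $M-i_+$. Integrating backwards expresses $y(0)$ as a locally Lipschitz function of this point and of the parameters. By (5), the number of variables is at most $M-i_++n\le M-1$. There are finitely many possible $y_+$. So $\Sigma_\tau$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{M-1}$. ∎

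### 2.5 Error upper bound

Fix $u_*$ in the relative interior of $K$. Choose $r>0$ such that $u_*+v\in K$ whenever $v\in V$ and $\|v\|\le r$. Put $K_\rho=(1-\rho)K+\rho u_*$. By convexity,
$$K_{\theta+\rho}+\{v\in V:\|v\|\le r\rho\}\subset K_\theta\qquad(\theta,\rho\ge0,\ \theta+\rho\le1).\tag{7}$$
In this section, $Q$ is a compact subset of $(S\times[0,\infty))\setminus\Sigma$. Constants may depend on $F$, $B$ and $K$, and on $Q$ or $D$ when these occur in the statement. They never depend on the horizon.

**Lemma 3.** *Assume (H′). There are $\delta_0,C_0>0$ with the following property. Let $\tau>0$, and let $(x,u)$ be a $\tau$-sampled $\delta_0$-trajectory on $[0,T]$, with $T=k\tau$ and $(x(0),\tau)\in Q$. Let $d\in L^\infty(0,T;\mathbb R^M)$ and $\kappa=C_0\|d\|_\infty$. Then there is a $\tau$-sampled control $v$ with values in $K$ such that the solution of*
$$\dot\zeta=A(x)\zeta+\kappa B(v-u)-d,\qquad \zeta(0)=0,$$
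*satisfies $\|\zeta\|_\infty\le\kappa$.*

*Proof.* The proof, by duality from Proposition 3, is in Appendix 1. ∎

**Theorem 1.** *Assume (H′). There are $\delta_1,C_1>0$ with the following property. Let $\delta,\rho\ge0$ satisfy $\delta+\rho\le\delta_1$. Let $\tau>0$, and let $(x,u)$ be a $\tau$-sampled $\delta$-trajectory on $[0,k\tau]$ with $(x(0),\tau)\in Q$. Then there is a $\tau$-sampled trajectory $(y^*,w)$ such that*
$$y^*(0)=x(0),\qquad w(t)\in K_\rho,\qquad \|y^*-x\|_\infty\le C_1(\delta+\rho).$$

*Proof.* We use a Newton-type iteration under a convex constraint, in the manner of [19]. Put $b=\|B\|\operatorname{diam}K$, and define the defect of $(x,u)$ by
$$d=\dot x-F(x)-B\big((1-\rho)u+\rho u_*\big).$$
Initially $\|d\|_\infty\le\gamma:=\delta+b\rho$. Take $\kappa,v,\zeta$ from Lemma 3, and replace $(x,u)$ by
$$\big(x+\zeta,\ u+\kappa(v-u)\big).$$
If $\kappa\le1$, the new control takes its values in $K$. The new defect is
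$$F(x)+A(x)\zeta-F(x+\zeta)+\rho\kappa B(v-u).$$
Its norm is at most $\frac12\|f''\|_\infty\kappa^2+b\rho\kappa$. For $\delta_1$ small, $\kappa\le1$ and this bound is at most $\frac12\|d\|_\infty$.

Now iterate. The initial state never changes, and the total displacement of $x$ is at most $2C_0\gamma$. Each iterate is therefore a $\delta'$-trajectory with
$$\delta'=\max(\delta+2C_0\gamma,\ \gamma+b\rho).$$
For $\delta_1$ small we have $\delta'\le\delta_0$, so Lemma 3 applies at every step.

The states and controls converge uniformly, say to $y^*$ and $u_\infty$, and the defects tend to zero. So $y^*$ solves (1) with the control $w=(1-\rho)u_\infty+\rho u_*$. It starts in $S$ and therefore stays in $S$. ∎

We now return to finitely many modes.

**Definition 5.** A finite set $U$ has *resolution* $\eta$ if, for every finite sequence $w^{(i)}$ in $\operatorname{conv}U$, there are $u^{(i)}\in U$ with $\|\sum_{i\le j}(u^{(i)}-w^{(i)})\|\le\eta$ for all $j$.

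**Remark 2.** One can always take $\eta=3m$, by sum-up rounding [20]. Write each $w^{(i)}$ as a convex combination of modes. At each step, add its weights to one counter per mode, select a mode with the largest counter, and subtract $1$ from that counter. After each step the counters exceed $-1$ and sum to zero, so their absolute values sum to at most $2m$.

If $U$ is a product of two sets whose consecutive values are at most $a$ apart, one can take $\eta=a$. It suffices to round each coordinate to the nearest value and carry the error forward.

**Lemma 4.** *Assume (H′) or $V=\mathbb R^2$, and fix $D>0$. There is $W_1\ge1$ with the following property. Let $0<\tau\le D$, let $R\ge W_1$ be a multiple of $\tau$, and let $(y,w)$ be a $\tau$-sampled trajectory on $[0,R]$. For each $\xi\in\mathbb R^M$ there is a $\tau$-sampled $v$ with values in $V$ and $\|v\|_\infty\le W_1\|\xi\|$ such that the solution of*
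$$\dot\zeta=A(y)\zeta+Bv,\qquad\zeta(0)=\xi,$$
*satisfies $\|\zeta(R)\|\le\frac14\|\xi\|$.*

*Proof.* The proof, by duality from Lemma 2, is in Appendix 2. ∎

By (2), each edge $z'\in\mathrm{Next}^\pi(z)$ satisfies
$$\|z'-Y^\pi_{\ell\tau,z}\|\le(4+e^{\lambda\ell\tau})\varepsilon.\tag{8}$$

**Proposition 4.** *Assume (H′) or $V=\mathbb R^2$, and fix $D>0$. There are $\delta_2,C_2>0$ with the following property. Apply Definition 2 to a finite set $U'\subset K$ of resolution $\eta$, where*
$$\ell\tau\le D,\qquad \frac{\varepsilon}{\ell\tau}+\tau\eta\le\delta\le\delta_2 .$$
*Let $(x,w)$ be a $\tau$-sampled $\delta$-trajectory on $[0,T]$ with $x(0)=z\in\mathcal X$. Suppose that $w(t)+v\in\operatorname{conv}U'$ for all $t$ and all $v\in V$ with $\|v\|\le C_2\delta$. Then*
$$\overline{\mathbf v}_k(z)\le\|x(T)-y_f\|+C_2\delta .$$

*Proof.* It suffices to give a rule for choosing extended modes, possibly depending on the past, under which every path from $z$ ends within $C_2\delta$ of $x(T)$. Indeed, consider the path that always moves to a successor maximizing $\overline{\mathbf v}$. Along it $\overline{\mathbf v}$ does not decrease, so its final cost is at least $\overline{\mathbf v}_k(z)$.

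Let $R$ be the least multiple of $\ell\tau$ with $R\ge W_1$. Then $R\le W_1+D$. Divide $[0,T]$ into stages of length $R$, and possibly a shorter last stage.

Suppose a full stage begins at time $t_0$ at the vertex $z'$, and put $a=\|z'-x(t_0)\|$. Let $y$ be the solution with control $w$ that starts at time $t_0$ from the projection of $x(t_0)$ on $S$. Then $\xi=z'-y(t_0)$ satisfies $\|\xi\|\le a$. Take $v$ and $\zeta$ from Lemma 4. If $W_1a\le C_2\delta$, the control $w+v$ has values in $\operatorname{conv}U'$. Round it to a control $u$ with values in $U'$ by Definition 5, and apply $u$ throughout the stage.

Gronwall's lemma gives four estimates on the stage, with constants independent of $C_2$.

- The path stays within $O(\varepsilon/(\ell\tau))$ of the solution from $z'$ with control $u$. This follows from (8), since the stage has $R/(\ell\tau)$ edges.
- That solution stays within $O(\tau\eta)$ of the solution from $z'$ with control $w+v$, since $\|\int_{t_0}^t(u-w-v)\|\le\tau\eta$.
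- By Taylor's formula, the latter solution equals $y+\zeta+O(a^2)$.
- We have $\|y-x\|=O(\delta)$.

So the distance $a'$ between the path and $x$ at the end of the stage satisfies
$$a'\le\tfrac14a+C_3a^2+C_3\delta$$
for a constant $C_3$. Choose $\delta_2\le1/(8C_3^2)$ and $C_2\ge2C_3W_1$. If $a\le2C_3\delta$, the rule is well defined and $a'\le2C_3\delta$. Since $a=0$ initially, this holds at every full stage.

On a shorter last stage, use $v=0$. The final distance is then $O(a+\delta)=O(\delta)$. Increasing $C_2$ completes the proof. ∎

**Theorem 2.** *Fix $f,L,M,\sigma$ and $K$ satisfying (H′). Let $Q\subset(S\times[0,\infty))\setminus\Sigma$ be compact, and let $D>0$. There is a constant $C$ such that*
$$E_\varepsilon(T)\le C\Big(\frac{\varepsilon}{\ell\tau}+\tau\eta\Big)$$
*whenever the initial state $y$ and the period $\tau>0$ satisfy $(y,\tau)\in Q$ and $\ell\tau\le D$. The same $C$ serves for every grid, every target, every finite set $U$ with convex hull $K$ and resolution $\eta$, and every horizon $T=k\tau$ with $k$ a multiple of $\ell$.*

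*Proof.* Put $\delta=\varepsilon/(\ell\tau)+\tau\eta$, so that $\varepsilon\le D\delta$. Since $E_\varepsilon(T)\le2\sqrt M$, we may assume that $\delta$ is small. As $\Sigma$ is closed, $Q$ has a compact neighbourhood $Q'$ in $S\times[0,\infty)$ disjoint from $\Sigma$. For small $\delta$, the representative $z$ of $y$ satisfies $(z,\tau)\in Q'$.

Take a path $z_0=z,z_1,\dots$ attaining $\underline{\mathbf v}_k(z)$, with extended modes $\pi_j$. Interpolate it by
$$x(j\ell\tau+t)=Y^{\pi_j}_{t,z_j}+\frac{t}{\ell\tau}\big(z_{j+1}-Y^{\pi_j}_{\ell\tau,z_j}\big),\qquad0\le t\le\ell\tau.\tag{9}$$
By (8), $x$ stays within $O(\varepsilon)$ of $S$, and its defect in (1) is $O(\varepsilon/(\ell\tau)+L_F\varepsilon)$. So it is a $C_4\delta$-trajectory, where $C_4\ge1$ depends only on $F$ and $D$. Moreover, $\|x(T)-y_f\|=\underline{\mathbf v}_k(z)$.

Apply Theorem 1 on $Q'$ with $\rho=C_2\delta/r$. It gives a trajectory $(y^*,w)$ from $z$, with $w(t)\in K_\rho$ and
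$$\|y^*(T)-y_f\|\le\underline{\mathbf v}_k(z)+C_1(C_4+C_2/r)\delta .$$
By (7) with $\theta=0$, Proposition 4 applies to $(y^*,w)$ with $U'=U$. Thus
$$\overline{\mathbf v}_k(z)\le\|y^*(T)-y_f\|+C_2\delta.$$
These two inequalities and $2\varepsilon\le2D\delta$ prove the theorem. ∎

**Corollary 1.** *Fix the system and $U$, assume (H′), and take $\ell=1$. For every initial state $y$ outside the closed null set $\Sigma_0$, there is $C(y)$ such that*
$$E_\varepsilon(k\tau)\le C(y)\,(\varepsilon/\tau+\tau)\qquad\text{for all }\varepsilon,\ \tau,\ k\text{ and }y_f.$$

*Proof.* Since $\Sigma$ is closed, some set $Q=\{y\}\times[0,\tau_0]$ with $\tau_0>0$ avoids it. For $\tau\le\tau_0$, apply Theorem 2 with $\eta=3m$. For $\tau>\tau_0$, use $E_\varepsilon\le2\sqrt M$. ∎

**Remark 3.** The bound of [12] is $(2T/\tau+1)\varepsilon$. In Corollary 1, the choice $\varepsilon\asymp\tau^2$ gives accuracy $O(\tau)$ for all horizons on a single grid, with work linear in $k$. If instead $\tau=O(\varepsilon)$, the choice $\ell=\lceil1/\tau\rceil$ in Theorem 2 gives accuracy $O(\varepsilon)$, at the price of $m^\ell$ extended modes. Under (b), one can also keep $\tau$ fixed and obtain convergence, uniformly in $k$ for $y\notin\Sigma_\tau$, by refining both the grid and $U$.

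**Remark 4.** Under (a), the term $\tau\eta$ can be omitted, by the known argument of [7]. By (8), all paths from $z$ with a given pattern stay within $5\varepsilon/(1-e^{\lambda\ell\tau})$ of the exact solution. Hence $E_\varepsilon(T)\le2\varepsilon+10\varepsilon/(1-e^{\lambda\ell\tau})$. The new cases of Theorem 2 are (b) and (c).

**Example 1.** Take the bistable system of [12], with $f(y)=y(1-y)(y-0.3)$, $L=4$ and $M=5$. Then $\lambda_f=79/300$, $\mu_1\approx0.603$ and $\mu_2=2.25$. Condition (a) requires $\sigma>\lambda_f/\mu_1\approx0.437$.

The six modes of [12] satisfy $u_0=u_L$ and include $(0,0)$ and $(1,1)$. By Proposition 1, condition (c) holds for all but finitely many $\sigma>0.185$.

If the same six values are chosen independently at the two ends, or if one end is held fixed, condition (b) holds for all but finitely many $\sigma>0$. This last statement is true for every $L$ and $M$.

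**Example 2.** We show that four restrictions in Theorem 2 cannot simply be removed for this procedure. Keep the same cubic and take $\ell=1$. By Proposition 2, if an $\varepsilon$-chain leads from $y$ to $y_f$ in $k$ steps, then $E_\varepsilon(k\tau)\ge\mathbf v_k(y)$.

*(i) Exceptional initial states.* Let $M=1$, $c=0.05$ and $U=\{(0,0),(1,0)\}$. The two vector fields are
$$F(y)=-y(y-0.5)(y-0.8)\qquad\text{and}\qquad F(y)+0.05.$$
The second is positive on $[0,0.8]$ and has negative derivative on $[0.8,1]$, so (b) holds. Take $y=0.5$ and $y_f=0$. Exact solutions never go below $0.5$, whereas a chain can do so and then reach $0$. Thus $\sup_kE_\varepsilon(k\tau)\ge0.5$ for all $\varepsilon$ and $\tau$.

*(ii) The term $\tau\eta$.* In the same system, let $\tau$ be the time that the second mode takes to go from $0$ to $0.5$. Take any $y\in(0,0.1)$ and $y_f=0.3$. At sampling times, exact solutions lie in $(0,0.1)\cup(0.5,1]$. A chain can reach $0$, then $0.5$, and then step onto the backward orbit of $y_f$ under the first mode. Thus $\sup_kE_\varepsilon(k\tau)\ge0.2$ for all $\varepsilon$.

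*(iii) Hyperbolicity.* With $c=0.06125$, the first field becomes $-y(y-0.65)^2$. For $y_f=0$ and every $y\ge0.65$, the argument of (i) gives $\sup_kE_\varepsilon(k\tau)\ge0.65$ for all $\varepsilon$ and $\tau$.

*(iv) The shape of $K$.* Let $M=2$, $U=\{(0,0),(0.3,0.3),(1,1)\}$ and $0.0225<c<0.07$. By Proposition 1, we can choose $c$ so that all modes are hyperbolic. The diagonal is invariant, so exact solutions preserve the inequality $y^1<y^2$.

The origin is a sink for the mode $(0,0)$. Under $(1,1)$, the diagonal motion is $\dot s=(1-s)(c+s(s-0.3))$, which goes from $0$ to $0.3$ in a finite time $t_1$. Under $(0.3,0.3)$, the point $(0.3,0.3)$ is a source, with eigenvalues $0.21-c$ and $0.21-3c$.

Choose $y_f$ near this source with $y_f^1>y_f^2$, and let $\tau=t_1/j$ for an integer $j\ge1$. From every $y$ near the origin, a chain reaches $y_f$ through the origin and the source. If $y^1<y^2$, it follows that $\sup_kE_\varepsilon(k\tau)\ge(y_f^1-y_f^2)/\sqrt2$ for all $\varepsilon$ and $j$.

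### 2.6 Other sets of modes

Without (H′), the bound still holds on average over the amplitude of non-collinear modes. The idea of varying the control range comes from the theory of chain control sets [4].

For $0\le\theta\le1$, let $U_\theta=(1-\theta)U+\theta u_*$. A superscript $\theta$ refers to the procedure run with $U_\theta$, with the same grid and Euler step.

**Theorem 3.** *Fix $f,L,M$, any $\sigma>0$, and $D>0$. Suppose that $K$ has nonempty interior in $\mathbb R^2$. There is $C$ such that*
$$\int_0^1E^\theta_\varepsilon(T)\,d\theta\le C\Big(\frac{\varepsilon}{\ell\tau}+\tau\eta\Big)$$
*for every initial state, target and grid, every finite $U$ with convex hull $K$ and resolution $\eta$, all $\ell\tau\le D$, and every horizon $T$ that is a multiple of $\ell\tau$.*

*Proof.* Put $\delta=\varepsilon/(\ell\tau)+\tau\eta$, which we may assume small, and let $\rho=C_2C_4\delta/r$. Each $U_\theta$ has resolution $\eta$.

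For $\theta\le1-\rho$, interpolate by (9) a path attaining $\underline{\mathbf v}^{\theta+\rho}_k(z)$. This gives a $C_4\delta$-trajectory with controls in $K_{\theta+\rho}$. Since $V=\mathbb R^2$, inclusion (7) and Proposition 4 with $U'=U_\theta$ give
$$\overline{\mathbf v}^\theta_k(z)\le\underline{\mathbf v}^{\theta+\rho}_k(z)+C_2C_4\delta.$$
These values lie in $[0,\sqrt M]$. They are Borel functions of $\theta$, because the presence of each edge is a closed condition.

The integral of $\underline{\mathbf v}^{\theta+\rho}_k(z)-\underline{\mathbf v}^\theta_k(z)$ over $[0,1-\rho]$ telescopes and is at most $\rho\sqrt M$. Bounding $\overline{\mathbf v}^\theta_k-\underline{\mathbf v}^\theta_k$ by $\sqrt M$ on $[1-\rho,1]$, we get
$$\int_0^1E^\theta_\varepsilon(T)\,d\theta\le2\rho\sqrt M+C_2C_4\delta+2\varepsilon\le C\delta.\qquad∎$$

## 3 Final Remarks

For discretized scalar 1D equations, we have replaced negativity of the OSL constant by a transversality property of constrained boundary controls. Under (H′), and for almost every initial state, it gives an error bound independent of the horizon. For the bistable cubic with a rectangular control range, this covers all but finitely many diffusion coefficients on each mesh.

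The constants come from compactness arguments. We have not estimated their dependence on $M$, on $\sigma$, or on the distance to $\Sigma$. The procedure does not need them, since it computes its own enclosure. Bounds uniform in the spatial mesh, and equations in higher space dimension, are not treated here.

## Appendix 1: Proof of Lemma 3

For a finite $\mathbb R^M$-valued measure $\omega$ on $[0,T]$, with total variation measure $|\omega|$, put
$$p(t)=\int_{[t,T]}\Phi(s,t)^\top d\omega(s).$$
Define $g$ from this bounded function as in Section 2.4. For $t,t'$ in an interval $J\subset[0,T]$,
$$\|p(t)-\Phi(t',t)^\top p(t')\|\le e^{L_F|t-t'|}\,|\omega|(J).\tag{10}$$

*Step 1: a local estimate.* We claim that there is an integer $W\ge1$ such that, with $\delta_0=1/W$, every $(x,u)$ as in the lemma, every $\omega$ and every $t\in[0,T]$ satisfy
$$\|p(t)\|\le\frac14\sup_J\|p\|+W\Big(|\omega|(J)+\int_Jg\Big),\qquad J=[t-W,t+W]\cap[0,T].\tag{11}$$

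Otherwise, for each $W=n$ there is a counterexample, at a time $t_n$. Rescale $\omega_n$ so that $\|p_n(t_n)\|=1$. Then
$$\sup_{J_n}\|p_n\|<4,\qquad |\omega_n|(J_n)+\int_{J_n}g_n<\frac1n.$$
We must have $T_n-t_n\to\infty$. Indeed, along a subsequence where $T_n-t_n$ is bounded, the definition of $p_n$ would give $p_n(t_n)\to0$.

By (10), the hypothesis of Lemma 1 on $p_n$ holds. If $t_n$ has a bounded subsequence, Lemma 1 gives a bounded extremal on $[0,\infty)$ whose initial state and period lie in $Q$. This contradicts $Q\cap\Sigma=\emptyset$. If $t_n\to\infty$, recentering gives a bounded extremal on $\mathbb R$, contradicting Proposition 3. This proves (11).

*Step 2: summation.* Let $I_j=[jW,(j+1)W)\cap[0,T]$. Put $a_j=\sup_{I_j}\|p\|$ and $b_j=|\omega|(I_j)+\int_{I_j}g$, both zero if $I_j$ is empty. By (11),
$$a_j\le\tfrac14(a_{j-1}+a_j+a_{j+1})+W(b_{j-1}+b_j+b_{j+1}).$$
Summing gives $\sum a_j\le12W\sum b_j$. Thus, with $C_0=12W^2$,
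$$\int_0^T\|p\|\le C_0\Big(|\omega|([0,T])+\int_0^Tg\Big).\tag{12}$$

*Step 3: separation.* As $v$ varies, the solutions $\zeta_v$ form a compact convex subset of $C([0,T];\mathbb R^M)$, since this set is an affine image of $K^k$. Suppose it misses the closed ball of radius $\kappa$. By the Hahn–Banach and Riesz theorems, there is $\omega$ with $|\omega|([0,T])=1$ and
$$\max_v\int\langle\zeta_v,d\omega\rangle<-\kappa .$$
By Fubini's theorem, the integral equals $\int_0^T\langle p,\kappa B(v-u)-d\rangle\,dt$. Maximizing separately on each sampling interval and using (12), we get
$$\max_v\int\langle\zeta_v,d\omega\rangle
=\kappa\int_0^Tg-\int_0^T\langle p,d\rangle
\ge\kappa\int_0^Tg-\kappa\Big(1+\int_0^Tg\Big)=-\kappa .$$
This is a contradiction. ∎

## Appendix 2: Proof of Lemma 4

We first show that, for some $W_1$, every costate along a trajectory as in the lemma satisfies
$$\|p(0)\|\le\tfrac14\|p(R)\|+W_1\int_0^Rg_V.\tag{13}$$

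Otherwise there are counterexamples with $W_1=n$ and $R_n\ge n$. Normalize them so that $\max_{[0,R_n]}\|p_n\|=\|p_n(t_n)\|=1$. Then
$$\int_0^{R_n}g_{V,n}<\frac1n,\qquad \|p_n(0)\|>\tfrac14\|p_n(R_n)\|.$$
Pass to a subsequence along which $R_n-t_n$ tends to infinity or is bounded. In the first case, recenter at $t_n$. In the second case, $\|p_n(R_n)\|\ge e^{-L_F(R_n-t_n)}$. So $\|p_n(0)\|$ is bounded away from zero, and we use the time $0$ in place of $t_n$.

In both cases Lemma 1 gives a trajectory on $[0,\infty)$ with a nonzero bounded costate and $g_V=0$ a.e. This contradicts Lemma 2 and proves (13).

Now let $v$ range over the $\tau$-sampled functions with values in $V$ and $\|v\|_\infty\le W_1\|\xi\|$. The endpoints $\zeta_v(R)$ form a compact convex set. If this set misses the closed ball of radius $\|\xi\|/4$, separation gives a costate with $\|p(R)\|=1$ such that
$$\tfrac14\|\xi\|<\min_v\langle p(R),\zeta_v(R)\rangle=\langle p(0),\xi\rangle-W_1\|\xi\|\int_0^Rg_V .$$
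By (13), the right-hand side is at most $\frac14\|\xi\|$, a contradiction. ∎
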